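\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\overline{R}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Mixing Together, Mixing Apart:\\ Gap-Dependent Minimax Regret with $\varphi$-Mixing Expert Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ballarin, Grigoryeva and Li bound the expected regret of Follow-the-Leader and decreasing Hedge when $K$ experts have stationary $\varphi$-mixing losses in $[0,1]$ and the best expert is separated by a gap $\Delta$. We determine how far such bounds can be improved by any combination scheme. Let $\theta=1+4\sum_n\varphi_n$, let the forecasting horizon be $h\le\theta$, and let $\Delta$ be below an absolute constant. The minimax regret against the best expert in hindsight, uniformly in the number of rounds, has order $\sqrt{h\theta}\,\log K/\Delta$ when mixing is imposed on each expert separately. It has order $(h/\Delta+\sqrt{h\theta/\Delta})\log K$ when mixing is imposed on the loss vector. In the second case, one-step-ahead forecasting therefore retains the i.i.d.\ rate until $\theta$ reaches $1/\Delta$. The lower bounds hold even if the law of the losses is known, and a single scheme, which knows only $K$ and $h$, attains both rates. For $h=1$, decreasing Hedge is optimal in the first case. In the second case, for $K\ge3$ and $\theta\ge5$, both it and AdaHedge miss the optimum by a factor of order at least $\min\{\theta,1/\Delta\}^{1/2}$.
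\end{abstract}

\section{Introduction}

A forecaster who combines several models would like to lose little relative to the model that turns out best. If the loss vectors of the $K$ models, or \emph{experts}, are i.i.d.\ and one expert is better in expectation by a gap $\Delta$, the optimal regret has order $\log K/\Delta$, however long the exercise lasts \citep{GSE14,MG19}. Losses in time series applications are serially dependent, and it is natural to ask what this dependence costs.

\citet{BGL25} give upper bounds under $\varphi$-mixing. In terms of the dependence constant $\theta=1+4\sum_n\varphi_n$, their Hoeffding-type bounds have order $\theta\log K/\Delta^2$ for Follow-the-Leader (FTL) and $\theta\log K/\Delta+\theta/\Delta^2$ for decreasing Hedge. They find these bounds conservative in simulations, call for sharper ones, and leave horizons $h>1$ open. Their analysis uses two kinds of mixing assumption. For FTL, the loss of each expert is mixing on its own, and the experts may be coupled arbitrarily. For Hedge, the whole loss vector is mixing.

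In this work, we show that the two assumptions define problems of different difficulty, and we solve both up to absolute constants. For $h\le\theta$ and $\Delta$ below an absolute constant, the minimax regret has order
\[
\frac{\sqrt{h\theta}}{\Delta}\,\log K\quad\text{(expert-wise mixing)},\qquad
\Big(\frac h\Delta+\sqrt{\frac{h\theta}{\Delta}}\,\Big)\log K\quad\text{(joint mixing)}.
\]
The second rate is the less expected one. Take $h=1$. Even under joint mixing, the best expert may need $T\asymp\theta\log K/\Delta^2$ rounds to take the lead for good, which suggests a regret of $\sqrt{T\log K}\asymp\sqrt\theta\log K/\Delta$. However, such a long wait requires large swings in the cumulative loss differences. Joint mixing forces these swings to recur, and a scheme that tracks \emph{pairs} of experts profits from each of them. So either the best expert emerges early, or the forecaster soon beats every expert. We also show that the standard schemes cannot exploit this alternative; see Table~\ref{tab:rates}. At $\theta=1/\Delta$ and fixed $K\ge3$, the earlier bound for decreasing Hedge has order $\Delta^{-3}$, its true worst-case regret has order $\Delta^{-3/2}$, and the optimum under joint mixing has order $\Delta^{-1}$.

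\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Scheme & Earlier upper bound & Expert-wise mixing & Joint mixing\\
\midrule
FTL & $\theta\Lambda/\Delta^2$ & $\theta\Lambda/\Delta^2$ & $\theta\Lambda/\Delta^2$\\[2pt]
Decreasing Hedge & $\theta\Lambda/\Delta+\theta/\Delta^2$ & $\sqrt\theta\,\Lambda/\Delta$ & $\sqrt\theta\,\Lambda/\Delta$\\[2pt]
Best possible & --- & $\sqrt\theta\,\Lambda/\Delta$ & $\sqrt{1+\theta\Delta}\,\Lambda/\Delta$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected regret for $h=1$, $K\ge3$, $\theta\ge5$ and small $\Delta$, where $\Lambda=\log K$. The earlier bounds are those of \citet{BGL25}. The last two columns are exact up to absolute constants.}
\label{tab:rates}
\end{table}

Our work belongs to the literature on fast rates for expert advice. Extensions beyond independence usually impose a gap or a Bernstein condition \emph{conditionally on the past} \citep{KGE16,MG19,BNR23}. Here the gap holds only for the stationary means, and the conditionally best expert may change in every round. \citet{MG19} also treat sequences in which one expert eventually leads by a linear margin. Combined with concentration, their result gives our upper bound for decreasing Hedge up to a term $\log(1/\Delta)/\Delta$. Mixing has been studied in online-to-batch conversions \citep{AD13,ACN24} and for pseudo-regret in bandits \citep{ZBC19}, and the worst-case rate $\sqrt{hT\log K}$ under delay is due to \citet{WO02}. We are not aware of earlier lower bounds in $(K,\Delta,\theta,h)$, or of an earlier separation between the two mixing assumptions.

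Our scheme is assembled from known parts. It tracks the better of two experts by gradient descent \citep{Z03}, in the spirit of tracking a small pool of experts \citep{BW02}. It alternates between hedging and following the leader, as FlipFlop does \citep{REGK14}. It handles delay by comparing delayed and undelayed weights, as in \citet{KVB19}. The idea of profiting from oscillation is familiar from rebalanced portfolios \citep{C91}. What is new is the alternative described above, together with the examples showing that it gives the exact rate.

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} presents the scheme and the results, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:tech} collects probabilistic tools, and Appendix~\ref{app:proofs} proves the theorems.

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$ and $\Lambda=\log K$, and $\bm e_k$ is the $k$th unit vector. Intervals of rounds contain integers only. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

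\section{Preliminaries}\label{sec:prelim}

\subsection{Prediction with Experts}

There are $K\ge2$ experts with loss vectors $\bl_t=(\ell_t^{(1)},\dots,\ell_t^{(K)})^\top\in[0,1]^K$ and cumulative losses $L_t^{(k)}=\sum_{s=1}^t\ell_s^{(k)}$. A \emph{scheme with horizon} $h\in\{1,2,\dots\}$ chooses probability vectors $\bm\omega_t$ as measurable functions of $\bl_1,\dots,\bl_{t-h}$. As in \citet{BGL25}, its regret is
\[
\Reg_T=\sum_{t=1}^T\bm\omega_t^\top\bl_t-\min_{k\in[K]}L_T^{(k)}.
\]

\subsection{Two Dependence Classes}

For a strictly stationary process $\{X_t\}_{t\in\mathbb Z}$, the coefficient $\varphi_n$ is the supremum of $|\P(B\mid A)-\P(B)|$ over $A\in\sigma(X_s:s\le0)$ with $\P(A)>0$ and $B\in\sigma(X_s:s\ge n)$. We call $1+4\sum_{n\ge1}\varphi_n$ the \emph{dependence constant} of the process. Fix $\Delta\in(0,1]$ and $\theta\ge1$.

\begin{assumption}[Gap]\label{as:gap}
The means $\mu_k=\E[\ell_t^{(k)}]$ do not depend on $t$, and some expert $k^\star$ satisfies $\mu_k-\mu_{k^\star}\ge\Delta$ for all $k\ne k^\star$.
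\end{assumption}

\begin{assumption}[Temporal dependence]\label{as:dep}
One of the following holds.
\begin{description}
\item[(i)] \emph{Expert-wise mixing.} For each $k$, the process $\{\ell_t^{(k)}\}_t$ is strictly stationary with dependence constant at most $\theta$.
\item[(ii)] \emph{Joint mixing.} The process $\{\bl_t\}_t$ is strictly stationary with dependence constant at most $\theta$.
\end{description}
\end{assumption}

Let $\cE=\cE(K,\Delta,\theta)$ be the class of laws satisfying Assumptions~\ref{as:gap} and \ref{as:dep}(i), and let $\cJ=\cJ(K,\Delta,\theta)\subseteq\cE$ be the class satisfying Assumptions~\ref{as:gap} and \ref{as:dep}(ii). They correspond to Assumptions 2(ii) and 2(iv) of \citet{BGL25} with summable coefficients. The minimax regret of a class $\mathcal P$ is
\[
V_h(\mathcal P)=\inf_{\text{schemes with horizon }h}\ \sup_{\P\in\mathcal P}\ \sup_{T\ge1}\ \E[\Reg_T].
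\]

We write $\chi_t^{(k)}=\ell_t^{(k)}-\ell_t^{(k^\star)}$ for the excess losses and $S_t^{(k)}=\sum_{s=1}^t\chi_s^{(k)}$ for their sums. Two random times record when $k^\star$ takes the lead:
\[
T^\star=\sup\Big\{t\ge0:\min_{k\ne k^\star}S_t^{(k)}\le0\Big\}
\ \le\
T^\circ=\sup\Big\{t\ge0:\min_{k\ne k^\star}S_t^{(k)}\le\Delta t/2\Big\}.
\]

\section{Optimal Expert Ensembles}\label{sec:main}

\subsection{PairHedge}

Our scheme, \emph{PairHedge}, computes auxiliary weights $\bm w_t$ from $\bl_1,\dots,\bl_{t-1}$ and plays $\bm\omega_t=\bm w_{\max\{1,t-h+1\}}$. The auxiliary weights are produced in stages $i=0,1,2,\dots$. Stage $i$ has \emph{scale} $q=2^ih$ and consists of two phases, either of which may last forever.

\paragraph{Tracking phase.}
Suppose that the stage begins after round $\sigma$. For each ordered pair $(j,k)\in[K]^2$, initialize $p^{jk}_{\sigma+1}=1/2$ and $\pi^{jk}_{\sigma+1}=K^{-2}$. In round $t$, set
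\[
\bm v_t^{jk}=p_t^{jk}\bm e_j+(1-p_t^{jk})\bm e_k,\qquad \bm w_t=\sum_{j,k}\pi_t^{jk}\bm v_t^{jk}.
\]
With $\Pi$ denoting projection onto $[0,1]$, update
\[
p_{t+1}^{jk}=\Pi\big(p_t^{jk}-(\ell_t^{(j)}-\ell_t^{(k)})/q\big),\qquad
\pi_{t+1}^{jk}\propto\pi_t^{jk}\exp\big(-\bl_t^\top\bm v_t^{jk}/q\big).
\]
The phase ends after round $\sigma+u$ for the first $u$ such that
\begin{equation}\label{eq:stop}
\widetilde R_u:=\sum_{t=\sigma+1}^{\sigma+u}\bm w_t^\top\bl_t-\min_{k}\sum_{t=\sigma+1}^{\sigma+u}\ell_t^{(k)}+\frac{2hu}{q}>6q\Lambda .
\end{equation}
The term $2hu/q$ pays for the delay.

\paragraph{Leader phase.}
If the tracking phase ends after round $s$, let $\hat k$ be the smallest index in $\arg\min_kL_s^{(k)}$. Set $\bm w_t=\bm e_{\hat k}$ for $t>s$, up to and including the first round $t$ with $\hat k\notin\arg\min_kL_t^{(k)}$. The stage is then \emph{completed}, and the next one begins.

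\medskip
PairHedge uses neither $\Delta$, $\theta$ nor $T$, and it takes $\mathcal O(K^2)$ operations per round.

\subsection{Minimax Guarantees under Dependence}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $K\ge2$ and $h\ge1$. On every sequence of losses in $[0,1]^K$, PairHedge satisfies $\Reg_T\le30h\Lambda+60\sqrt{hT\Lambda}$ for all $T$. Under Assumption~\ref{as:gap}, it also satisfies the following.
\begin{description}
\item[(i)] If Assumption~\ref{as:dep}(i) holds, then
\[
\E\Big[\sup_T\Reg_T\Big]\le C\Big(h+\frac{\sqrt{h\theta}}{\Delta}\Big)\Lambda.
\]
\item[(ii)] Suppose that $\{\bl_t\}_t$ is strictly stationary and has $\varphi_\tau\le1/8$ for some integer $\tau\ge1$. Then, for every $x>0$, with probability at least $1-e^{-x}$,
\[
\sup_T\Reg_T\le C\Big(\frac h\Delta+\sqrt{\frac{h\tau}{\Delta}}\,\Big)(\Lambda+x).
\]
In particular, $\E[\sup_T\Reg_T]\le C(h/\Delta+\sqrt{h\theta/\Delta})\Lambda$ under Assumption~\ref{as:dep}(ii).
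\end{description}
\end{theorem}

Part (ii) involves a single mixing coefficient and needs no rate of decay. The next theorem shows that neither part can be improved when $h\le\theta$ and $\Delta$ is small.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $\Delta_0>0$ such that the following holds for all $K\ge2$, $\Delta\le\Delta_0$ and $1\le h\le\theta$.
\begin{description}
\item[(i)] There exist a law in $\cE$, under which $\{\bl_t\}_t$ is strictly stationary, and a time $T$, such that every scheme with horizon $h$ has $\E[\Reg_T]\ge c\sqrt{h\theta}\,\Lambda/\Delta$.
\item[(ii)] There exist a law in $\cJ$ and a time $T$ such that every scheme with horizon $h$ has $\E[\Reg_T]\ge c\,(h/\Delta+\sqrt{h\theta/\Delta})\Lambda$.
\end{description}
\end{theorem}

\begin{corollary}
For $K\ge2$, $\Delta\le\Delta_0$ and $1\le h\le\theta$,
\[
V_h(\cE)\asymp\frac{\sqrt{h\theta}}{\Delta}\,\Lambda,\qquad
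V_h(\cJ)\asymp\Big(\frac h\Delta+\sqrt{\frac{h\theta}\Delta}\,\Big)\Lambda,\qquad
\frac{V_h(\cE)}{V_h(\cJ)}\asymp\min\Big\{\frac\theta h,\frac1\Delta\Big\}^{1/2}.
\]
\end{corollary}

\begin{remark}
In Theorem~\ref{thm:lower} the law is chosen before the scheme, so knowing the law does not improve either rate. In the examples, each loss is a persistent component plus unpredictable noise. The persistent component of $k^\star$ is never larger than that of a competitor, so there are no swings to profit from. The gap is hidden for as long as the persistent components coincide. In our jointly mixing example this lasts about $\theta\Lambda/\Delta$ rounds. Expert-wise mixing permits a coupling across time that extends it to $\theta\Lambda/\Delta^2$ rounds.
\end{remark}

\subsection{Bounds for Hedge and Follow-the-Leader}

Let $h=1$. Hedge with rates $\eta_t\in(0,\infty]$ uses $\omega_t^{(k)}\propto\exp(-\eta_tL_{t-1}^{(k)})$, where $\eta_t=\infty$ means uniform weights on the current leaders. FTL has $\eta_t=\infty$, and decreasing Hedge has $\eta_t=2\sqrt{\Lambda/t}$. AdaHedge \citep{REGK14} has $\eta_t=\Lambda/\sum_{s<t}\delta_s$, where $\delta_s$ is the mixability gap recalled in Appendix~\ref{app:hedge}.

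\begin{theorem}\label{thm:hedge}
Let $h=1$.
\begin{description}
\item[(i)] For $K\ge2$ and every law in $\cE$, the quantity $\E[\sup_T\Reg_T]$ is at most $C\sqrt\theta\,\Lambda/\Delta$ for decreasing Hedge and at most $C\theta\Lambda/\Delta^2$ for FTL.
\item[(ii)] For $K\ge3$, $\theta\ge5$ and $\Delta\le\Delta_0$, there is a law in $\cJ$ under which
\[
\lim_{T\to\infty}\E[\Reg_T]\ge c\sqrt\theta\,\Lambda/\Delta
\]
for AdaHedge, and for Hedge with any deterministic nonincreasing rates such that $\inf_t\eta_t\sqrt t>0$. For FTL the limit is at least $c\theta\Lambda/\Delta^2$.
\end{description}
\end{theorem}

\begin{remark}
The FTL bound in (i) is, up to constants, that of \citet[Theorem 3.1]{BGL25}. We do not need their no-ties condition, and the example in (ii) does have ties. The rates in (ii) may be tuned using $K$, $\Delta$ and $\theta$. The obstacle is that the limiting regret of these schemes is a sum of nonnegative terms, so a swing never produces a gain that offsets other losses. Related limits on the best-case regret of Hedge were found by \citet{GM16} and \citet{GMM21}.
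\end{remark}

\section{Conclusion}\label{sec:concl}

For small gaps and $h\le\theta$, we have determined the cost of $\varphi$-mixing dependence in gap-dependent regret. For one-step-ahead forecasts, it is a factor $\sqrt\theta$ when the experts are mixing separately and a factor $\sqrt{1+\theta\Delta}$ when they are mixing jointly.

The results have limitations. Our constants are large, and we make no claim about the empirical performance of PairHedge. The upper bounds hold for $h>\theta$, but we have no matching lower bounds there, and we do not treat variance-dependent refinements. Finally, the regret is defined through the weighted average of the expert losses. The lower bounds need not apply to the loss of the averaged forecast under a strictly convex loss function.

\appendix

\section{Technical Results}\label{app:tech}

\subsection{Concentration under Expert-wise Mixing}

\begin{lemma}[\citealp{R17}, Corollary 2.1]\label{lem:rio}
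Let $\{x_t\}$ be strictly stationary and centered, with $|x_t|\le1$ and dependence constant at most $\theta$. Then $\P(|x_1+\dots+x_n|\ge y)\le\sqrt e\exp(-y^2/(2\theta n))$ for all $y>0$.
\end{lemma}

\begin{lemma}\label{lem:last}
For every law in $\cE$ and every $t\ge0$, $\P(T^\circ>t)\le CK\exp(-c\Delta^2t/\theta)$. Consequently, $\E[T^\circ]\le C\theta\Lambda/\Delta^2$.
\end{lemma}

\begin{proof}
Fix $k$. Let $x_t=\ell_t^{(k)}-\mu_k$, let $X_t=x_1+\dots+x_t$, and let $\mathcal G_t=\sigma(x_s:s\le t)$. We use Gordin's martingale approximation. Since the losses lie in $[0,1]$, we have $|\E[x_{t+n}\mid\mathcal G_t]|\le\varphi_n$. Hence $Z_t=\sum_{n\ge1}\E[x_{t+n}\mid\mathcal G_t]$ satisfies $|Z_t|\le\theta/4$, and $M_t=X_t+Z_t-Z_0$ is a martingale with $|M_t-X_t|\le\theta/2$.

Integrating the tail in Lemma~\ref{lem:rio} gives $\E\exp(X_n^2/(4\theta n))\le1+\sqrt e$. For $n\ge\theta$, it follows that $\E\exp(M_n^2/(8\theta n))\le e^{1/16}(1+\sqrt e)<3$. Doob's inequality then gives
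\[
\P\Big(\max_{s\le n}|M_s|\ge y\Big)\le3\exp\big(-y^2/(8\theta n)\big).
\]
Let $n\ge8\theta/\Delta$. If $|X_s|\ge\Delta s/4$ for some $s\in(n/2,n]$, then $|M_s|\ge\Delta n/16$. This event therefore has probability at most $3\exp(-\Delta^2n/(2048\theta))$.

If $T^\circ>t$, then $|X_s|\ge\Delta s/4$ for some expert and some $s>t$. For integer $t\ge4\theta/\Delta^2$, the tail bound follows by summing over the experts and over $n=2^jt$, $j\ge1$. Other values of $t$ are covered by enlarging $C$. Integrating the tail bounds the expectation.
\end{proof}

\subsection{Swings under Joint Mixing}

Let $\{\bl_t\}$ be strictly stationary with $\varphi_\tau\le1/8$, and let $\F_t=\sigma(\bl_s:s\le t)$. Conditioning on $\F_t$ changes the probability of an event in $\sigma(\bl_s:s\ge t+\tau)$ by at most $1/8$. Let $x_t=f(\bl_t)\in[-1,1]$ for a measurable $f$. The \emph{rise} of $x$ on an interval $I$ is
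\[
U(I)=\max_{J\subseteq I}\sum_{t\in J}x_t,
\]
where $J$ ranges over subintervals, including the empty one. The rise is monotone in $I$, is at most $|I|$, and is subadditive when $I$ is cut into subintervals.

The next lemma says that large rises are either frequent or exponentially rare. Its proof is a stopping argument of Hoffmann-J{\o}rgensen type, as used for $\varphi$-mixing sums by \citet{P85}.

\begin{lemma}\label{lem:rise}
Let $n\ge1$ and $b\ge2\tau$, and write $U_t=U((t,t+n])$. At least one of the following holds:
\begin{description}
\item[(a)] $\P(U_t\ge b/2\mid\F_t)\ge1/8$ almost surely, for every $t$;
\item[(b)] $\E[2^{U_t/(2b)}\mid\F_t]\le5$ almost surely, for every $t$.
\end{description}
Moreover, (a) holds if $n\,\E[x_1]\ge5b$.
\end{lemma}

\begin{proof}
Let $p=\P(U_0\ge b)$, and suppose first that $p>1/4$. The event $\{U_t\ge b\}$ implies $U([t+\tau,t+n])\ge b-\tau\ge b/2$. The latter event thus has probability above $1/4$, and conditional probability at least $1/8$. This gives (a).

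Now suppose that $p\le1/4$. Set $\sigma_0=t$ and
\[
\sigma_{j+1}=\inf\{s\ge\sigma_j+\tau:U([\sigma_j+\tau,s])\ge b\}.
\]
On the event $\{\sigma_j=s\}\in\F_s$, the inequality $\sigma_{j+1}\le t+n$ implies $U([s+\tau,s+\tau+n-1])\ge b$. Given $\F_s$, this has probability at most $1/4+1/8$. Therefore $N=\max\{j:\sigma_j\le t+n\}$ satisfies $\P(N\ge j\mid\F_t)\le(3/8)^j$. The times $\sigma_1,\dots,\sigma_N$ cut $(t,t+n]$ into at most $N+1$ pieces, each with rise at most $(\tau-1)+(b+1)\le2b$. Hence
\[
\E[2^{U_t/(2b)}\mid\F_t]\le2\,\E[2^N\mid\F_t]\le2\Big(1+\sum_{j\ge1}2^{j-1}(3/8)^j\Big)=5,
\]
which is (b).

Finally, (b) and Jensen's inequality imply $n\,\E[x_1]\le\E[U_0]\le2b\log_25<5b$.
\end{proof}

\subsection{Sign Processes}

An \emph{$m$-sign process} is $\xi_t=\operatorname{sgn}(N_{t-m+1}+\dots+N_t)$, where the $N_s$ are i.i.d.\ standard normal. From now on,
\[
a=1/3456,\qquad\Delta_0=a/8.
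\]

\begin{lemma}\label{lem:sign}
Let $\xi$ be an $m$-sign process, and let $I_1,\dots,I_r$ be nonempty finite intervals. With probability at least $a^r$,
\[
\sum_{t\in I_j}\xi_t\ge a\sqrt{|I_j|\min\{|I_j|,m\}}\quad\text{for all }j\in[r].
\]
\end{lemma}

\begin{proof}
Let $X$ be the sum of $\xi$ over an interval of length $n$, and let $m'=\min\{n,m\}$. The covariance $\E[\xi_s\xi_t]=\frac2\pi\arcsin((1-|s-t|/m)_+)$ is nonnegative, and it is at least $1/3$ when $|s-t|\le m/2$. Each $s$ in the interval has at least $m'/2$ such indices $t$ in the interval. Hence $\E[X^2]\ge nm'/6$.

Splitting the indices modulo $m$ writes $X$ as a sum of $m'$ terms, each a sum of at most $2n/m'$ independent signs. A sum of $j$ independent signs has fourth moment at most $3j^2$, so Minkowski's inequality gives $\E[X^4]\le12(nm')^2$. By symmetry and the Paley--Zygmund inequality,
\[
\P\big(X\ge\sqrt{nm'/12}\big)\ge\frac12\cdot\frac14\cdot\frac{(\E[X^2])^2}{\E[X^4]}\ge a.
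\]
This settles $r=1$. The $r$ events are increasing in the independent variables $N_s$. By Harris's inequality, the probability of their intersection is at least the product of their probabilities.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{PairHedge Regret Bounds}

We begin with two facts that hold for every loss sequence.

\begin{lemma}\label{lem:track}
Consider the first $u$ rounds of a tracking phase of scale $q$. Let $(k_t)$ be a sequence of experts that takes at most two values and switches at most $s$ times. With sums over these $u$ rounds,
\begin{equation}\label{eq:track}
\sum_t\bm w_t^\top\bl_t+\frac{2hu}q\le\sum_t\ell_t^{(k_t)}+\frac{qs}2+3q\Lambda+\frac{3hu}q .
\end{equation}
In particular, the phase lasts more than $q^2\Lambda/h$ rounds.
\end{lemma}

\begin{proof}
Let $(k_t)$ take values in $\{j,k\}$, and write $p_t=p_t^{jk}$. Exponential weights with rate $1/q$ over $K^2$ losses in $[0,1]$ has regret at most $2q\Lambda+u/(8q)$ \citep[Theorem 2.2]{CL06}. This compares $\bm w_t$ with $\bm v_t^{jk}$. Since projection is a contraction, for $p\in\{0,1\}$ we have
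\[
(p_t-p)(\ell_t^{(j)}-\ell_t^{(k)})\le\frac q2\big[(p_t-p)^2-(p_{t+1}-p)^2\big]+\frac1{2q}.
\]
Summing over the segments on which $k_t$ is constant gives
\[
\sum_t\bl_t^\top\bm v_t^{jk}\le\sum_t\ell_t^{(k_t)}+\frac{q(s+1)}2+\frac u{2q}.
\]
Now \eqref{eq:track} follows from $\Lambda\ge1/2$ and $h\ge1$. With $s=0$ it gives $\widetilde R_u\le3q\Lambda+3hu/q$, so \eqref{eq:stop} requires $u>q^2\Lambda/h$.
\end{proof}

\begin{lemma}\label{lem:account}
If round $T$ belongs to the stage of scale $q$, then $\Reg_T\le30q\Lambda$. If the stage of scale $q$ is completed, then $T^\star>q^2\Lambda/h$.
\end{lemma}

\begin{proof}
Let $d_t=\frac12\|\bm w_{t+1}-\bm w_t\|_1$ and $L_t^{\min}=\min_kL_t^{(k)}$. Since $(\bm\omega_t-\bm w_t)^\top\bl_t$ is at most the sum of $d_s$ over $\max\{1,t-h+1\}\le s<t$,
\begin{equation}\label{eq:account}
\Reg_T\le\sum_{t=1}^T\Big[\bm w_t^\top\bl_t-(L_t^{\min}-L_{t-1}^{\min})+hd_t\Big].
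\end{equation}
Within a tracking phase, $\pi_{t+1}^{jk}\ge e^{-1/q}\pi_t^{jk}$, so $\pi$ moves by at most $1/q$ in total variation. Each $p^{jk}$ also moves by at most $1/q$. Hence $d_t\le2/q$, except in the last round of the phase, where $d_t\le1$. Over any interval, $L^{\min}$ increases by at least the smallest total loss of an expert on that interval. The first $u$ rounds of the phase therefore contribute at most $\widetilde R_u+h$ to \eqref{eq:account}. As $\widetilde R_u$ grows by at most $3$ per round, this is at most $6q\Lambda+3+h$.

In a leader phase, every summand in \eqref{eq:account} vanishes except the last, which is at most $1+h$. A stage of scale $q$, or any initial part of it, thus contributes at most $6q\Lambda+6q\le15q\Lambda$. Summing over the doubling scales proves the first claim.

Suppose that the stage is completed in round $t$. Then $t-1>q^2\Lambda/h$ by Lemma~\ref{lem:track}. The expert $\hat k$ is a leader after round $t-1$ but not after round $t$. So $k^\star$ is not the unique leader at both times, and $T^\star\ge t-1$.
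\end{proof}

The following proposition is the main step for joint mixing.

\begin{proposition}\label{prop:stage}
Under the conditions of Theorem~\ref{thm:upper}(ii), let $q_*=h/\Delta+\sqrt{h\tau/\Delta}$. For every scale $q\ge2\cdot10^6q_*$,
\[
\P(\text{the stage of scale $q$ is completed})\le CK\exp(-c\Lambda q/q_*).
\]
\end{proposition}

\begin{proof}
Set
\[
b=\max\{4q,2\tau\},\qquad B=500b,\qquad n=\lceil5B/\Delta\rceil\le3000b/\Delta,\qquad r_0=\Big\lfloor\frac{q^2\Lambda}{hn}\Big\rfloor .
\]
Since $q\ge q_*$, we have $q^2\Delta/(hb)\ge q/(4q_*)$, and so $r_0+1\ge\Lambda q/(12000q_*)$. It suffices to bound the probability by $130Ke^{-r_0/64}$, and we may assume $r_0\ge1$.

Call an interval $(t,t+n]$ a \emph{window}. For $k\ne k^\star$, let $U_t^{(k)}$ and $D_t^{(k)}$ be the rises of $\chi^{(k)}$ and $-\chi^{(k)}$ on this window. As $n\Delta\ge5B$, Lemma~\ref{lem:rise} at level $B$ gives
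\begin{equation}\label{eq:up}
\P\big(U_t^{(k)}\ge B/2\mid\F_t\big)\ge1/8\qquad\text{for all $t$ and all }k\ne k^\star.
\end{equation}
Now apply Lemma~\ref{lem:rise} at level $b$ to each process $-\chi^{(k)}$. Which of the following cases occurs depends only on the law and on $q$.

\medskip\noindent\textbf{Case 1: alternative (a) holds for some $k_0\ne k^\star$.}
We show that the tracking phase is unlikely to end. Assign to each $k\ne k^\star$ the partner $k^\star$, and assign to $k^\star$ the partner $k_0$. Call a window \emph{good for $k$} if it has a subinterval on which the total loss of $k$ exceeds that of its partner by at least $b/2$. By \eqref{eq:up} and (a), every window is good for any given $k\in[K]$ with conditional probability at least $1/8$ given the past.

Condition on the event that the stage begins after a given round $\sigma$, which belongs to $\F_\sigma$. Cut the later rounds into consecutive windows, and let $N_r^{(k)}$ count the windows among the first $r$ that are good for $k$. Successive conditioning gives $\E[2^{-N_r^{(k)}}]\le(15/16)^r$, so
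\[
\P\big(N_r^{(k)}<r/16\big)\le2^{r/16}(15/16)^r\le e^{-r/64}.
\]
Outside an event of probability $65Ke^{-r_0/64}$, we therefore have $N_r^{(k)}\ge r/16$ for all $k\in[K]$ and all $r\ge r_0$.

Suppose that these inequalities hold and that the tracking phase ends after $u$ rounds. By Lemma~\ref{lem:track}, $r=\lfloor u/n\rfloor\ge r_0\ge1$, and hence $r\ge u/(2n)$. Fix $k$ and write $N=N_r^{(k)}$. Let $k_t$ be the partner of $k$ on one qualifying subinterval of each of these $N$ good windows, and let $k_t=k$ elsewhere. This sequence switches at most $s=2N$ times. Since $q\le b/4$,
\[
\sum_t\big(\ell_t^{(k_t)}-\ell_t^{(k)}\big)+\frac{qs}2\le-\frac{Nb}4\le-\frac{bu}{128n}\le-\frac{\Delta u}{384000}\le-\frac{3hu}q .
\]
As $k$ was arbitrary, \eqref{eq:track} gives $\widetilde R_u\le3q\Lambda$, which contradicts \eqref{eq:stop}. Averaging over $\sigma$, the stage is completed with probability at most $65Ke^{-r_0/64}$.

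\medskip\noindent\textbf{Case 2: alternative (b) holds for every $k\ne k^\star$.}
We show that $k^\star$ takes the lead early. Fix $k\ne k^\star$ and omit it from the notation. Cutting a window at the ends of a subinterval that attains $U_t$ gives
\[
S_{t+n}-S_t\ge U_t-2D_t.
\]
By \eqref{eq:up}, $\E[e^{-2U_t/B}\mid\F_t]\le1-(1-e^{-1})/8\le e^{-0.079}$. By (b) and Jensen's inequality,
\[
\E[e^{4D_t/B}\mid\F_t]\le5^{8/(500\log2)}\le e^{0.038}.
\]
The Cauchy--Schwarz inequality now yields $\E[e^{-(S_{t+n}-S_t)/B}\mid\F_t]\le e^{-1/64}$.

If $S_t\le0$ for some $t\in[rn,(r+1)n]$, then $S_{rn}\le D_{rn}$. This has probability at most $\E[e^{(D_{rn}-S_{rn})/B}]\le2e^{-r/64}$. Summing over $k$ and $r\ge r_0$ gives $\P(T^\star\ge r_0n)\le130Ke^{-r_0/64}$. By Lemma~\ref{lem:account}, completion of the stage implies $T^\star>q^2\Lambda/h\ge r_0n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
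If round $T$ belongs to a stage of scale $q>h$, the previous stage was completed, and so $T>(q/2)^2\Lambda/h$. Thus $q\le h+2\sqrt{hT/\Lambda}$ in all cases, and Lemma~\ref{lem:account} gives the worst-case bound. Let $Q$ be the supremum of the scales of the stages that begin, so that $\sup_T\Reg_T\le30\Lambda Q$.

\medskip\noindent\textbf{Case (i).}
Lemma~\ref{lem:account} gives $Q\le h+2\sqrt{hT^\star/\Lambda}$. The claim follows from $T^\star\le T^\circ$, Lemma~\ref{lem:last} and Jensen's inequality.

\medskip\noindent\textbf{Case (ii).}
Let $y\ge4\cdot10^6q_*$. If $Q>y$, the stage whose scale lies in $(y/2,y]$ is completed. Proposition~\ref{prop:stage} gives $\P(Q>y)\le CK\exp(-c\Lambda y/q_*)$. This is at most $e^{-x}$ when $y$ is a sufficiently large absolute multiple of $q_*(1+x/\Lambda)$, which proves the tail bound.

Under Assumption~\ref{as:dep}(ii), the least $\tau\ge1$ with $\varphi_\tau\le1/8$ satisfies $(\tau-1)/8\le\sum_n\varphi_n$. Hence $\tau\le2\theta$, and integrating the tail bounds the expectation.
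\end{proof}

\subsection{Minimax Lower Bounds}

For the rest of the appendix, let $m=\lfloor(\theta+3)/4\rfloor\ge\theta/5$. A process that is a fixed function of the last $m$ terms of an i.i.d.\ sequence is strictly stationary and has $\varphi_n=0$ for $n\ge m$. Its dependence constant is therefore at most $4m-3\le\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\min\{h,m\}\ge h/5$. All examples have $k^\star=1$ and
\[
\ell_t^{(k)}=\frac{1-\xi_t^{(k)}}4+\frac{g_t^{(k)}}2 .
\]
Here $\xi^{(1)},\dots,\xi^{(K)}$ are independent $d$-sign processes. The process $g$ is independent of them and satisfies $0\le g_t^{(1)}\le g_t^{(k)}\le1$.

Since $d\le h$, the centered vector $(\xi_t^{(k)})_k$ is independent of $\bm\omega_t$. Every scheme therefore has $\E[\bm\omega_t^\top\bl_t]\ge\E[\ell_t^{(1)}]$. With $\Xi_k=\sum_{t=1}^T\xi_t^{(k)}$ and $\Gamma_k=\sum_{t=1}^T(g_t^{(k)}-g_t^{(1)})$, we obtain
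\begin{equation}\label{eq:lb}
\E[\Reg_T]\ge\E\Big[\max_{k\in[K]}\Big(\frac{\Xi_k-\Xi_1}4-\frac{\Gamma_k}2\Big)\Big].
\end{equation}
The maximum is nonnegative, as the choice $k=1$ shows.

Let $\beta=a/e$ and $r=\lceil\Lambda/\log(1/\beta)\rceil$, so that $(K-1)\beta^r\ge\beta/2$. For an integer $n\ge d$, put $T=rn$ and $y=ar\sqrt{nd}$. Each example will have the following property.

\medskip\noindent\textbf{(P)} There is a random element $W$, with $(W,g)$ independent of the sign processes, such that the events $\{\Gamma_k\le y/4\}$, $k\ge2$, are conditionally independent given $W$. With probability at least $1/4$, their conditional probabilities are all at least $e^{-r}$.

\medskip
By Lemma~\ref{lem:sign}, the events $\{\Xi_k\ge y\}$ have probability at least $a^r$, and they are independent. Under (P), with probability at least $(1-e^{-\beta/2})/4$, some $k\ge2$ has both $\Xi_k\ge y$ and $\Gamma_k\le y/4$. Independently, $\Xi_1\le0$ with probability at least $1/2$. On the intersection of these events, the maximum in \eqref{eq:lb} is at least $y/8$. Thus (P) implies
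\begin{equation}\label{eq:lb2}
\E[\Reg_T]\ge c\Lambda\sqrt{nd}.
\end{equation}
In each example below, the gap equals $\Delta$, and $\Delta\le\Delta_0$ ensures that $n\ge d$.

\medskip\noindent\textbf{Example A: a constant gap.}
Let $g_t^{(1)}=0$ and $g_t^{(k)}=2\Delta$ for $k\ge2$, and let $n=\lfloor a^2d/(64\Delta^2)\rfloor$. The law is in $\cJ$, and $\Gamma_k=2\Delta rn\le y/4$ surely. So (P) holds with constant $W$, and \eqref{eq:lb2} gives $ch\Lambda/\Delta$.

\medskip\noindent\textbf{Example B: rare bad spells.}
Let $g_t^{(1)}=0$. For each $k\ge2$ and each round, independently place a mark with probability $p$, where $(1-p)^m=1-2\Delta$. Let $g_t^{(k)}$ be the indicator that expert $k$ has a mark in $(t-m,t]$. The law is in $\cJ$. With $n=\lfloor m/(8\Delta)\rfloor\ge m$,
\[
\P(\Gamma_k=0)=(1-2\Delta)^{(T+m-1)/m}\ge e^{-8\Delta T/m}\ge e^{-r}.
\]
So (P) holds with constant $W$, and \eqref{eq:lb2} gives $c\Lambda\sqrt{h\theta/\Delta}$. The larger of the bounds from Examples A and B proves part (ii).

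\medskip\noindent\textbf{Example C: a gap hidden by coupling.}
Let $g_t^{(k)}$ be the indicator that $Y_{t-m+1}^{(k)}+\dots+Y_t^{(k)}>0$. The sequence $Y^{(1)}$ is i.i.d.\ $N(0,1)$, and each $Y^{(k)}$ with $k\ge2$ will be i.i.d.\ $N(\alpha,1)$. We choose $\alpha$ so that $\Phi(\alpha\sqrt m)=1/2+2\Delta$, where $\Phi$ is the standard normal distribution function. Then $0<\alpha\le8\Delta/\sqrt m$. However these sequences are coupled, the law is in $\cE$.

Let $n=\lfloor m/(128\Delta^2)\rfloor\ge m$ and $N=4T$. Partition $\mathbb Z$ into blocks of length $N$, with a uniformly random offset independent of $Y^{(1)}$. Let $W$ consist of the offset and $Y^{(1)}$. Given $W$, apply the reflection-maximal coupling (see \citealp{BEZ20}) independently for each block and each $k\ge2$. That is, if $\bm z\in\mathbb R^N$ is the block of $Y^{(1)}$ and $\bar z$ is its average, the block of $Y^{(k)}$ is
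\[
\bm z\quad\text{with probability }\min\big\{1,e^{N\alpha(\bar z-\alpha/2)}\big\},\qquad
\bm z+(\alpha-2\bar z)\bm1\quad\text{otherwise}.
\]

To check the marginal, let $f_0$ and $f_\alpha$ be the densities of $N(0,1)^{\otimes N}$ and $N(\alpha,1)^{\otimes N}$. The probability above equals $\min\{1,f_\alpha(\bm z)/f_0(\bm z)\}$. The second option is the reflection in the hyperplane $\bar z=\alpha/2$, which preserves volume and exchanges $f_0$ and $f_\alpha$. The output therefore has density $\min\{f_0,f_\alpha\}+(f_\alpha-f_0)_+=f_\alpha$. So $Y^{(k)}$ is i.i.d.\ $N(\alpha,1)$ for every value of the offset.

Reflection occurs only when $\bar z<\alpha/2$, and then it increases every coordinate. Hence $g_t^{(k)}\ge g_t^{(1)}$ for all $t$. The random offset makes $\{\bl_t\}$ strictly stationary.

With probability at least $1/2$, the indices $2-m,\dots,T$ lie in a single block. With conditional probability $1/2$, that block has $\bar z\ge0$. For such $W$, each $k\ge2$ independently copies the block with probability at least
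\[
e^{-N\alpha^2/2}\ge e^{-128\Delta^2rn/m}\ge e^{-r},
\]
and then $\Gamma_k=0$. So (P) holds, and \eqref{eq:lb2} gives $c\sqrt{h\theta}\,\Lambda/\Delta$. This proves part (i).
\end{proof}

\subsection{Hedge and FTL Regret Bounds}\label{app:hedge}

We use a standard decomposition of the regret into mixability gaps and entropies; compare \citet{REGK14} and \citet{BNR23}. For $\bm S\in\mathbb R^K$ and $\nu>0$, define
\[
\Psi(\bm S,\nu)=\nu\log\sum_ke^{-S^{(k)}/\nu},\qquad\Psi(\bm S,0)=-\min_kS^{(k)}.
\]
This function is continuous and convex in $\nu\ge0$. Its derivative in $\nu$ is the entropy $H(\bm S,\nu)\in[0,\Lambda]$ of the weights proportional to $e^{-S^{(k)}/\nu}$.

For Hedge with nonincreasing rates, put $\nu_t=1/\eta_t$ and $\nu_0=0$, and define
\[
\delta_t=\bm\omega_t^\top\bm\chi_t+\Psi(\bm S_t,\nu_t)-\Psi(\bm S_{t-1},\nu_t),\qquad
\gamma_t=\int_{\nu_{t-1}}^{\nu_t}H(\bm S_{t-1},\nu)\,d\nu\ge0.
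\]
The quantity $\delta_t$ is the mixability gap. For $\nu_t>0$ it equals $\bm\omega_t^\top\bl_t+\nu_t\log\sum_k\omega_t^{(k)}e^{-\ell_t^{(k)}/\nu_t}$, and the same formula holds with $\bm\chi_t$ in place of $\bl_t$. Jensen's inequality and Hoeffding's lemma give $0\le\delta_t\le\min\{1,1/(8\nu_t)\}$. Since $\Reg_T=\sum_{t\le T}\bm\omega_t^\top\bm\chi_t+\Psi(\bm S_T,0)$, telescoping yields
\begin{equation}\label{eq:id}
\Reg_T=\sum_{t=1}^T(\delta_t+\gamma_t)-\rho_T,\qquad\rho_T:=\Psi(\bm S_T,\nu_T)-\Psi(\bm S_T,0)\in[0,\nu_T\Lambda].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
\textbf{Case (i).}
For FTL, $\gamma_t=0$ for all $t$ and $\delta_t=0$ for $t>T^\star+1$. So $\sup_T\Reg_T\le T^\star+1$, and Lemma~\ref{lem:last} applies.

For decreasing Hedge, $\nu_t=\frac12\sqrt{t/\Lambda}$. Let $T_1=\max\{T^\circ+1,\lceil64\Lambda/\Delta^2\rceil\}$. The rounds $t\le T_1$ contribute at most $\sum_{t\le T_1}1/(8\nu_t)+\nu_{T_1}\Lambda\le\sqrt{T_1\Lambda}$ to \eqref{eq:id}.

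For $t>T_1$ and $k\ne k^\star$, we have $\nu_t\ge1$ and $S_{t-1}^{(k)}\ge\Delta t/4$. Hence
\[
S_{t-1}^{(k)}/\nu_t\ge y_t:=\tfrac12\Delta\sqrt{t\Lambda}\ge4\Lambda.
\]
The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\delta_t\le(1-\omega_t^{(k^\star)})/\nu_t\le Ke^{-y_t}/\nu_t$. By convexity and $\Psi(\bm S_{t-1},\nu_t)\ge0$, for $\nu\le\nu_t$,
\[
H(\bm S_{t-1},\nu)\le\Psi(\bm S_{t-1},2\nu_t)/\nu_t\le2Ke^{-y_t/2}\le2e^{-y_t/4}.
\]
As $\nu_t-\nu_{t-1}\le1/(2\sqrt{t\Lambda})$, we obtain
\[
\sum_{t>T_1}(\delta_t+\gamma_t)\le\int_0^\infty4\sqrt{\Lambda/t}\;e^{-\Delta\sqrt{t\Lambda}/8}\,dt=\frac{64}\Delta .
\]
Thus $\sup_T\Reg_T\le\sqrt{(T^\circ+1)\Lambda}+(9\Lambda+64)/\Delta$. Lemma~\ref{lem:last} and Jensen's inequality complete this case.

\medskip\noindent\textbf{Case (ii).}
Expert $1$ has constant loss $1/2$. Form $P=\lfloor(K-1)/2\rfloor$ pairs from the other experts, and give the remaining expert, if there is one, constant loss $1$. Divide the pairs into $G=\lfloor\sqrt P\rfloor$ groups, each containing at least $G$ pairs. Note that $\log(2G)\ge\log(G+1)\ge\Lambda/4$. The two members of each pair in group $j$ have losses
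\[
\frac12+\Delta-\frac{\zeta_t^{(j)}}8\pm\frac{\varepsilon_t-\varepsilon_{t-1}}{16}.
\]
Here the $\zeta^{(j)}$ are independent $m$-sign processes, and $\{\varepsilon_t\}$ is an independent sequence of i.i.d.\ uniform signs. Since $\theta\ge5$ gives $m\ge2$, this law is in $\cJ$.

\emph{The remainder vanishes.} Every scheme in the statement has $\nu_t\le A\sqrt t$ for some deterministic $A$. For AdaHedge, this holds because $\nabla_t=\sum_{s\le t}\delta_s$ satisfies $\nabla_t^2-\nabla_{t-1}^2\le\Lambda/4+1$. On $\{T^\circ<T\}$ we have $\rho_T\le AK\sqrt T\,e^{-\Delta\sqrt T/(2A)}$, and $\P(T^\circ\ge T)$ decays exponentially by Lemma~\ref{lem:last}. Hence $\E[\rho_T]\to0$, and
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\E[\Reg_T]=\sum_{t\ge1}\E[\delta_t+\gamma_t].
\end{equation}

\emph{Costly rounds are frequent.} Let
\[
n=\Big\lfloor\frac{a^2m}{64\Delta^2}\Big\rfloor,\qquad r=\Big\lceil\frac{\log(G+1)}{\log(1/a)}\Big\rceil,\qquad T_0=rn\ge\frac{c\theta\Lambda}{\Delta^2}.
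\]
Call round $t$ \emph{costly} if
\[
\max_{j}\sum_{s=1}^{t-1}\zeta_s^{(j)}\ge8\Delta(t-1)\qquad\text{and}\qquad\varepsilon_{t-1}=\varepsilon_0\ne\varepsilon_t .
\]
For $t\le T_0$, the interval $[1,t-1]$ splits into at most $r$ intervals of lengths $n'\le n$. Each such length satisfies $a\sqrt{n'\min\{n',m\}}\ge8\Delta n'$. By Lemma~\ref{lem:sign}, each group independently meets the first inequality with probability at least $a^r\ge a/(G+1)$. The second condition is independent of the first and has probability at least $1/4$. So each round $t\le T_0$ is costly with probability at least $(1-e^{-a/2})/4$.

\emph{The cost of such a round.} Just before a costly round, the two members of every pair are tied, and all members of some group are leaders. At least $2G$ experts then share the largest weight, for every $\nu$. The entropy is therefore at least $\log(2G)$, and
\begin{equation}\label{eq:gam}
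\gamma_t\ge(\nu_t-\nu_{t-1})\Lambda/4.
\end{equation}
At most two experts are unpaired, so the pairs carry at least half of the weight. In round $t$, the members of each pair have losses $1/8$ above and $1/8$ below their average. Averaging $e^{-\ell/\nu_t}$ within each pair and then applying Jensen's inequality gives
\begin{equation}\label{eq:del}
\delta_t\ge\frac{\nu_t}2\log\cosh\frac1{8\nu_t}\ge c\min\{1,1/\nu_t\}.
\end{equation}
The case $\nu_t=0$ follows by continuity.

\emph{Summation.} For deterministic rates, \eqref{eq:limit}--\eqref{eq:del} give
\[
\lim_{T\to\infty}\E[\Reg_T]\ge c\big(T_0\min\{1,1/\nu_{T_0}\}+\Lambda\nu_{T_0}\big)\ge c\min\{T_0,\sqrt{T_0\Lambda}\}\ge c\sqrt\theta\,\Lambda/\Delta .
\]
For FTL, $\nu_{T_0}=0$, and the first of these bounds is $cT_0\ge c\theta\Lambda/\Delta^2$.

For AdaHedge, let $N$ be the number of costly rounds up to $T_0$. Since $\nu_t\le\nabla_{T_0}/\Lambda$ for $t\le T_0$, \eqref{eq:del} gives $\nabla_{T_0}\ge cN\min\{1,\Lambda/\nabla_{T_0}\}$. Hence
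\[
\nabla_{T_0}\ge c\min\{N,\sqrt{N\Lambda}\}\ge c\,\frac N{T_0}\min\{T_0,\sqrt{T_0\Lambda}\}.
\]
The claim follows from $\E[N]\ge cT_0$ and \eqref{eq:limit}.
\end{proof}

\end{document}
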